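# Wilcoxon–Mann–Whitney Inference for Clustered Data: The Exact Worst-Case Pointwise Asymptotic Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Harrar (2022) proposed a test and a confidence interval for the Wilcoxon–Mann–Whitney effect under informative cluster size. We show that their conditions do not imply asymptotic normality, and we determine the best guarantee that can replace it. Suppose the clusters are independent draws from a fixed, arbitrary population. For every critical value $z\ge1.95$, the largest possible limiting error probability is exactly $P(|Z-1/Z|>2z)$, where $Z$ is standard normal. The nominal 5% test thus has worst-case limiting level 19.0%. This value is attained by clusters of size six with the same outcome distribution in both groups. The result covers the published variance estimator when the within-cluster proportion of group 2 takes a single nonzero value, and a reweighted version of it in general. The upper bound rests on a sharp, dimension-free inequality for a centered Gaussian quadratic form divided by the length of its gradient.

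## 1 Introduction

Two groups are often compared through the Wilcoxon–Mann–Whitney (WMW) effect
$$p=P(X_1<X_2)+\tfrac12P(X_1=X_2),$$
where $X_1$ and $X_2$ are independent outcomes from the two groups. Brunner and Munzel (2000) treated the hypothesis $H_0:p=1/2$ for independent samples, and Cui et al. (2021) treated clusters that may contain members of both groups. Liu and Harrar (2022), abbreviated LH, allowed the size of a cluster to be related to its outcomes. Their estimator $\widetilde p$ is built by within-cluster resampling (Hoffman et al., 2001; Datta and Satten, 2005).

LH state that $\widetilde p$ is asymptotically normal if both groups are represented in many clusters, the cluster sizes are bounded and the two marginal distributions are non-degenerate. Dependence inside a cluster is unrestricted. However, the contributions of the two groups to the Hájek projection can cancel inside every cluster. The estimator then converges at rate $n$, and its rescaled standard error has a random limit. The goal of this article is to find exactly what can be guaranteed when the dependence is left unrestricted.

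Such degeneracy has been studied in other settings. The limit of a degenerate U-statistic of degree two is a centered Gaussian quadratic form (Serfling, 1980, Section 5.5.2). Menzel (2021) and Le Minh (2026) examined its consequences for inference with two-way arrays. Shi (2015) met a related ratio of quadratic forms in Vuong's test and used simulated critical values. The closest distributional work is that of Drton and Xiao (2016) on Wald statistics at singular points. They showed that an *uncentered* Gaussian quadratic form in $d$ variables, divided by the length of its gradient, is stochastically at most $\chi_d/2$ in absolute value. That bound is attained and grows with $d$. Our problem requires the extremal law of the *centered* ratio over all dimensions and all eigenvalues of either sign. To our knowledge, this has not been determined before.

We show that rank one is extremal at every critical value $z\ge1.95$. Consequently, for independent clusters from a fixed population and the standard errors in Condition 3.2 below, the nominal 95% interval has limiting coverage at least 81.0%, and this is best possible. The same constant applies to jackknife intervals for square-integrable U-statistics of degree two. The guarantee depends on a feature of within-cluster resampling: it never compares two members of one cluster. If these comparisons are included and the standard error is kept, the worst-case limiting level is one at every critical value.

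Section 2 presents the extremal example. Section 3 describes the limits of the estimator, and Section 4 contains the main results. Section 5 discusses their scope. Proofs are in the Supplementary Material. Distribution functions are normalized, meaning that an atom is counted with weight one half at its location.

## 2 A Degenerate Population

Let each cluster have three observations from each group. A fair sign $\varepsilon_i$ determines the outcomes of cluster $i$ as in Table 1, and the outcomes are listed in random order within each group.

| $\varepsilon_i$ | Group 1 | Group 2 |
|---|---|---|
| $+1$ | $2,2,3$ | $1,3,3$ |
| $-1$ | $1,1,3$ | $1,2,2$ |

*Table 1: A least favorable population.*

Every observation is uniform on $\{1,2,3\}$. Hence $p=1/2$ and all three conditions of LH hold.

Let $p_{ij}$ be the proportion of pairs in which a group 1 member of cluster $i$ is smaller than a group 2 member of cluster $j$, with ties counted one half. It equals $5/9$ if $\varepsilon_i=\varepsilon_j$. It equals $2/9$ for the signs $(+,-)$ and $6/9$ for $(-,+)$. Therefore
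$$p_{ij}+p_{ji}-1=\varepsilon_i\varepsilon_j/9.\tag{1}$$
In this design, $\widetilde p$ is the average of $p_{ij}$ over $i\ne j$. With $M=\sum_i\varepsilon_i$,
$$n\Big(\widetilde p-\frac12\Big)=\frac{M^2-n}{18(n-1)}\xrightarrow{d}\frac{Z^2-1}{18}.$$
Thus Theorem 4.1 of LH needs a further assumption. By Proposition 3.3 below, the studentized statistic converges to $(Z^2-1)/(2|Z|)$. This exceeds $1.96$ in absolute value with probability $0.190$, almost entirely through small values of $|Z|$.

Duplicating all observations in the clusters with $\varepsilon_i=-1$ makes the cluster size informative and leaves the statistic unchanged.

Ties are not essential. Let $\zeta_i=1+\varepsilon_i$. Draw two group 1 outcomes uniformly from $(\zeta_i,\zeta_i+1)$ and a third from $(4,5)$, and draw one group 2 outcome uniformly from $(\zeta_i+1,\zeta_i+2)$. Then $p_{ij}=\frac23I(\varepsilon_i\le\varepsilon_j)$, so $p=1/2$ and (1) holds with $3$ in place of $9$. The studentized limit is the same.

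## 3 Estimation

### 3.1 The Estimator and Its Standard Error

Let $C_i$ denote cluster $i$, including its size, group labels and outcomes. Let $\alpha_i$ be the proportion of its members in group 2. Write $\widehat F_{1i}$, $\widehat F_{2i}$ and $\widehat F_i$ for the empirical distribution functions of its group 1 members, its group 2 members and all its members. Terms involving an empty group always have weight zero.

The effect is $p=\int F_1\,dF_2$, where
$$F_1=\frac{E\{(1-\alpha_i)\widehat F_{1i}\}}{E(1-\alpha_i)},\qquad F_2=\frac{E(\alpha_i\widehat F_{2i})}{E\alpha_i}.$$
These are the distributions of a random member of a random cluster, given its group. Put
$$p_{ij}=\int\widehat F_{1i}\,d\widehat F_{2j},\qquad \omega_{ij}=(1-\alpha_i)\alpha_j,\qquad D_n=\sum_{i\ne j}\omega_{ij}.$$
The estimator of LH is $\widetilde p=D_n^{-1}\sum_{i\ne j}\omega_{ij}p_{ij}$.

Let $G_1$ and $G_2$ be the unweighted averages of the $\widehat F_{1i}$ and the $\widehat F_{2i}$ over the clusters where they are defined. Set
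$$V_l=\sum_{j\ne l}\{\omega_{lj}(p_{lj}-\widetilde p)+\omega_{jl}(p_{jl}-\widetilde p)\},\qquad 
\Delta_l=\sum_{i\ne l}\alpha_i\int(G_2-\widehat F_{2i})\,d\widehat F_l .$$
The identity $\int A\,dB+\int B\,dA=1$ shows that the quantity $(n+1)\{\widehat W_l-\widehat{E(W_l)}\}$ in Theorem 4.2 of LH equals $\Delta_l-V_l$. Their variance estimator is therefore the first of
$$\widehat\sigma_{\rm LH}^2=D_n^{-2}\sum_l(V_l-\Delta_l)^2,\qquad \widehat\sigma_{\rm w}^2=D_n^{-2}\sum_lV_l^2 .$$
The second replaces $G_2$ by the $\alpha$-weighted average over the other clusters. We introduce it because $G_2$ need not estimate $F_2$ when the positive $\alpha_i$ vary informatively.

### 3.2 Limits of the Estimator

We use two conditions.

**Condition 3.1.** The clusters are independent with a common law $P$ that does not depend on $n$, and $0<E\alpha_1<1$.

**Condition 3.2.** Either $\widehat\sigma=\widehat\sigma_{\rm w}$, or $\widehat\sigma=\widehat\sigma_{\rm LH}$ and $\alpha_1$ takes only one nonzero value.

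Cluster sizes may be unbounded and informative. The second alternative in Condition 3.2 includes the designs of both applications in LH: $\alpha_i\in\{0,1\}$ in the alcohol study and $\alpha_i=1/2$ in the periodontal study.

Define the bounded, symmetric, mean-zero kernel
$$H(C_i,C_j)=\omega_{ij}(p_{ij}-p)+\omega_{ji}(p_{ji}-p)$$
and its projection $h_1(C_1)=E\{H(C_1,C_2)\mid C_1\}$. For a nonzero square-summable real sequence $\lambda$ and independent standard normal $Z_j$, put
$$L=\sum_j\lambda_j(Z_j^2-1),\qquad Q=\sum_j\lambda_j^2Z_j^2,\qquad T_\lambda=\frac{L}{2\sqrt Q}.$$

Parts (i)–(iii) of the next result follow from standard U-statistic arguments.

**Proposition 3.3.** *Under Conditions 3.1 and 3.2, one of the following holds.*

*(i) $Eh_1^2>0$. Then $\sqrt n\,\widehat\sigma$ converges in probability to a positive constant, and $(\widetilde p-p)/\widehat\sigma\xrightarrow{d}N(0,1)$.*

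*(ii) $Eh_1^2=0<EH^2$. Let $\lambda$ list the eigenvalues of $H$ on $L^2(P)$ and let $\gamma=E\omega_{12}$. Then*
$$\gamma n\,(\widetilde p-p,\ \widehat\sigma)\xrightarrow{d}(L/2,\ \sqrt Q),\qquad (\widetilde p-p)/\widehat\sigma\xrightarrow{d}T_\lambda .$$

*(iii) $EH^2=0$. Then $\widetilde p=p$ with probability tending to one.*

*Moreover, for every finitely supported $\lambda\neq0$, the limit $T_\lambda$ occurs for a population with $F_1=F_2$ and three observations per group in every cluster.*

By the last assertion, bounded cluster size does not simplify the extremal problem. All ranks and all sign patterns have to be considered.

## 4 Hypothesis Test and Confidence Interval

### 4.1 Worst-Case Level

For $z>0$, define
$$\operatorname{err}(P,z)=\lim_{n\to\infty}P(|\widetilde p-p|>z\widehat\sigma),\qquad \beta(z)=P(|Z-1/Z|>2z).$$
The first quantity is the limiting noncoverage of $\widetilde p\pm z\widehat\sigma$. When $p=1/2$, it is also the limiting type I error of the test. The second equals
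$$\beta(z)=2\Phi\big(\sqrt{z^2+1}-z\big)-1+2\Phi\big(-\sqrt{z^2+1}-z\big).$$

**Theorem 4.1 (Worst-Case Level).** *Under Conditions 3.1 and 3.2, the limit $\operatorname{err}(P,z)$ exists and*
$$\operatorname{err}(P,z)\le\beta(z)\qquad\text{for every }z\ge1.95 .$$
*The populations of Section 2 have $p=1/2$ and $\operatorname{err}(P,z)=\beta(z)$ for every $z>0$.*

The main step is the following inequality.

**Theorem 4.2 (Gaussian Inequality).** *For every nonzero square-summable real sequence $\lambda$ and every $z\ge1.95$,*
$$P\bigg(\Big|\sum_j\lambda_j(Z_j^2-1)\Big|>2z\Big(\sum_j\lambda_j^2Z_j^2\Big)^{1/2}\bigg)\le P\big(|Z^2-1|>2z|Z|\big).$$
*Equality holds when exactly one $\lambda_j$ is nonzero.*

The proof conditions on an integral curve of the gradient of $L$. This reduction to one dimension is in the spirit of the localization method of Lovász and Simonovits (1993). On each curve, $Q$ is a convex function of $L$. Replacing this function by a chord gives a chi distribution with fractional degrees of freedom.

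A single curve can have rejection probability close to one, so the bound does not hold curve by curve. We show that any excess is accounted for by the conditional probability that $|Z_1|$ is small, where $|\lambda_1|$ is maximal. The average of that probability over the curves is known exactly.

Table 2 evaluates Theorem 4.1.

| Nominal level | Normal critical value | Worst limiting level | Smallest critical value valid for all $P$ |
|---|---|---|---|
| 5% | 1.960 | 19.0% | 7.94 |
| 1% | 2.576 | 14.9% | 39.9 |
| 0.1% | 3.291 | 11.8% | 399 |

*Table 2: Rounded values of $\beta$ and its inverse.*

### 4.2 Other Test Statistics

The estimator $\widehat p^{(u)}=\int G_1\,dG_2$ is used under ignorable cluster size (Cui et al., 2021). When all clusters have the same composition, it differs from $\widetilde p$ only by including the terms $p_{ii}$ in the average. The difference is $O(1/n)$, but it removes the guarantee.

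**Proposition 4.3.** *Let $\widehat\sigma$ be either standard error of Section 3.1. For every $z>0$,*
$$\sup_P\ \lim_{n\to\infty}P\big(|\widehat p^{(u)}-\tfrac12|>z\widehat\sigma\big)=1,$$
*where $P$ ranges over populations satisfying Condition 3.1 with $F_1=F_2$ and three observations per group in every cluster.*

Theorem 4.2 also completes, for degree two, the jackknife theory of Arvesen (1969), which assumes non-degeneracy.

**Proposition 4.4.** *Consider a U-statistic of degree two with a fixed square-integrable kernel, computed from independent observations with a fixed common law. For $z\ge1.95$, the interval extending $z$ jackknife standard errors on each side of it covers its mean with limiting probability at least $1-\beta(z)$. This bound is attained.*

## 5 Summary and Conclusion

Under Conditions 3.1 and 3.2, with no assumption on dependence inside clusters, the nominal 95% interval for the WMW effect guarantees limiting coverage of 81.0% and no more. Assuming bounded cluster sizes, continuous outcomes or equal marginal distributions does not improve this figure. Omitting within-cluster comparisons is essential to it.

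Table 2 shows that raising the critical value is an expensive remedy. A cheaper one is to add $\delta_n$ to the half-width, where $n\delta_n\to\infty$ and $\sqrt n\,\delta_n\to0$. By Proposition 3.3, the limiting error is then $2\Phi(-z)$ in case (i) and zero otherwise.

The results concern a fixed population, and the usual normal theory applies whenever $Eh_1^2>0$. We make no claim about populations that change with $n$, or about $\widehat\sigma_{\rm LH}$ outside Condition 3.2. We do not know whether Theorem 4.2 holds for all $z>0$.

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions.* National Bureau of Standards.

Arvesen, J. N. (1969). Jackknifing U-statistics. *Annals of Mathematical Statistics* 40, 2076–2100.

Brunner, E. and Munzel, U. (2000). The nonparametric Behrens–Fisher problem: asymptotic theory and a small-sample approximation. *Biometrical Journal* 42, 17–25.

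Cui, Y., Konietschke, F. and Harrar, S. W. (2021). The nonparametric Behrens–Fisher problem in partially complete clustered data. *Biometrical Journal* 63, 148–167.

Datta, S. and Satten, G. A. (2005). Rank-sum tests for clustered data. *Journal of the American Statistical Association* 100, 908–915.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22, 38–59.

Heckman, J. J. and Honoré, B. E. (1990). The empirical content of the Roy model. *Econometrica* 58, 1121–1149.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika* 88, 1121–1134.

Le Minh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Liu, C. and Harrar, S. W. (2022). Wilcoxon-Mann-Whitney effects for clustered data: informative cluster size. arXiv:2212.06938.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms* 4, 359–412.

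Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89, 2143–2188.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley.

Shi, X. (2015). A nondegenerate Vuong test. *Quantitative Economics* 6, 85–121.

---

# Supplementary Material: Proofs

The results of the main text are proved first. Two auxiliary propositions, used for Theorem 4.2, follow.

### Proof of Proposition 3.3

Write $H_{ij}=H(C_i,C_j)$, $U=\sum_{i<j}H_{ij}$ and $U_l=\sum_{j\ne l}H_{lj}$. Then
$$D_n(\widetilde p-p)=U,\qquad D_n/n^2\xrightarrow{p}\gamma>0,\qquad |V_l-U_l|\le n|\widetilde p-p|.$$
If $\alpha_1$ has one nonzero value, then $\sum_i\alpha_i(G_2-\widehat F_{2i})=0$, so $|\Delta_l|\le1$. In either case of Condition 3.2, the triangle inequality gives
$$D_n\widehat\sigma=\Big(\sum_lU_l^2\Big)^{1/2}+O_p\big(\sqrt n+|U|/\sqrt n\big).\tag{S1}$$

In case (i), the central limit theorem for U-statistics gives $n^{-3/2}U\xrightarrow{d}N(0,Eh_1^2)$. Also $E\{U_l/(n-1)-h_1(C_l)\}^2\le EH^2/(n-1)$, so $n^{-3}\sum_lU_l^2\xrightarrow{p}Eh_1^2$. Now apply (S1).

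In case (ii), expand $H=\sum_j\lambda_j\,e_j\otimes e_j$ in orthonormal, mean-zero eigenfunctions. Suppose first that the sum is finite, and put $Z_{nj}=n^{-1/2}\sum_ie_j(C_i)$. Then
$$\frac Un=\frac12\sum_j\lambda_j(Z_{nj}^2-1)+o_p(1),\qquad 
\frac{U_l}{\sqrt n}=\sum_j\lambda_j\Big\{e_j(C_l)Z_{nj}-\frac{e_j(C_l)^2}{\sqrt n}\Big\}.$$
Square integrability implies $n^{-2}\sum_le_j(C_l)^4\xrightarrow{p}0$. The law of large numbers and the central limit theorem therefore give
$$n^{-1}\Big(U,\ \big(\textstyle\sum_lU_l^2\big)^{1/2}\Big)\xrightarrow{d}(L/2,\sqrt Q).$$
In general, dropping the terms with $j>d$ changes each coordinate on the left by at most $(\sum_{j>d}\lambda_j^2)^{1/2}$ in $L^2$, uniformly in $n$. The convergence thus holds for infinite sums too, and (S1) proves (ii). In case (iii), $U=0$ almost surely.

For the last assertion, let $\lambda_1,\dots,\lambda_d$ be nonzero. Choose a block $J=j$ with probability $\pi_j\propto|\lambda_j|$. Draw a cluster from Table 1, interchange its groups if $\lambda_j<0$, and add $3j$ to all outcomes. Then $F_1=F_2$. The kernel $H$ vanishes between different blocks. By (1), it equals $\operatorname{sign}(\lambda_j)\varepsilon\varepsilon'/36$ inside block $j$. Hence $h_1=0$, and the functions $\varepsilon I(J=j)/\sqrt{\pi_j}$ have eigenvalues $\operatorname{sign}(\lambda_j)\pi_j/36$. These are proportional to $\lambda$. ∎

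### Proof of Theorem 4.2

Put $t=2z\ge3.9$. For real $k>0$, let $\chi_k$ have density proportional to
$$w_k(\rho)=\rho^{k-1}e^{-\rho^2/2},\qquad\rho>0.$$
Let $r_k$ be the positive root of $r^2+tr=k$, and put $R_k=r_k+t$. Then $|\rho^2-k|\le t\rho$ if and only if $r_k\le\rho\le R_k$. Write $a=r_1$. We will use
$$a\le0.2415,\quad ta=1-a^2,\quad t/a\ge16.1,\quad \log(1/a)\ge1.42,\quad r_2\le0.46,\quad r_k\le ka\ \ (k\ge1).\tag{S2}$$

By truncation and the portmanteau theorem, it suffices to treat finitely many nonzero $\lambda_j$. After reordering, rescaling and possibly changing all signs, $\lambda_1=1\ge|\lambda_j|$. Let $\mathcal A=\{L^2\le t^2Q\}$. Take the constants $b,c$ of Proposition S.1 and integrate the inequality of Proposition S.2. This gives
$$P(\mathcal A)\ge(1-c)P(|Z_1|>b)=P(r_1\le\chi_1\le R_1)=1-\beta(z).\qquad∎$$

### Proof of Theorem 4.1

In case (i) of Proposition 3.3, the limit is $2\Phi(-z)$. For $z\ge1.95$,
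$$2\Phi(-z)\le0.12/z\le0.79a\le P(|Z|<a)\le\beta(z).$$
In case (ii), $P(|T_\lambda|=z)=0$, because $L^2=4z^2Q$ is a nontrivial polynomial equation in any one coordinate with nonzero eigenvalue. The limit is thus $P(|T_\lambda|>z)$, and Theorem 4.2 applies. In case (iii), the limit is zero. The kernels in Section 2 are degenerate of rank one, which gives equality. ∎

### Proof of Proposition 4.3

Use the block population above with $\lambda_1=\dots=\lambda_d=1$. Every $p_{ii}$ equals $5/9$, so
$$\widehat p^{(u)}-\frac12=\frac{n-1}n\Big(\widetilde p-\frac12\Big)+\frac1{18n}.$$
Here $\gamma=1/4$ and $H$ has $d$ eigenvalues equal to $1/(36d)$. By Proposition 3.3(ii),
$$n\big(\widehat p^{(u)}-\tfrac12,\ \widehat\sigma\big)\xrightarrow{d}\big(\chi_d^2/(18d),\ \chi_d/(9d)\big).$$
The limiting rejection probability is $P(\chi_d>2z)$, which tends to one as $d\to\infty$. ∎

### Proof of Proposition 4.4

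Let $H$ be the centered kernel, and define $U$ and $U_l$ as before. The estimation error is $\binom n2^{-1}U$. The jackknife variance is
$$\frac{n-1}{n}\binom{n-1}2^{-2}\sum_l(U_l-2U/n)^2.$$
The limits of $U$ and $\sum_lU_l^2$ found above used only square integrability. The same three cases therefore arise, and the proof of Theorem 4.1 applies. The kernel $xy$ with fair signs as observations gives equality. ∎

### An Inequality for Chi Distributions

For $0<r\le\infty$, define
$$\varphi_r(s)=\exp\Big\{ts-2\int_0^s(s-u)e^{2u/r}\,du\Big\},\qquad s\in\mathbb R.\tag{S3}$$
If $r=r_k$ and $\rho=re^{s/r}$, then $\varphi_r(s)=(\rho/r)^ke^{-(\rho^2-r^2)/2}$. Thus $\varphi_r$ is proportional to the density of $r\log(\chi_k/r)$.

**Proposition S.1.** *For each $t\ge3.9$ there are $b\in[0.3a,a]$ and $c\in(0,1)$ such that*

*(i) $P(r_k\le\chi_k\le R_k)\ge(1-c)P\{\chi_k>\min(b,r_k)\}$ for $0<k\le2$, with equality at $k=1$;*

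*(ii) $P(r_k\le\chi_k\le R_k)\ge1-c$ for $k\ge2$.*

**Proof.** Fix $b\in[0.3a,a]$ for now. Let $0<k\le2$, and write $r=r_k$ and $R=R_k$. Primes denote derivatives in $k$. Define
$$S=\int_b^rw_k,\qquad W=\int_R^\infty w_k,\qquad B=\int_b^\infty w_k,\qquad \Sigma(k)=\frac{S+W}B .$$
We will choose $b$ so that $\Sigma$ is maximal at $k=1$. Let $m=B'/B$ and $v=m'$. These are the mean and variance of $\log\chi_k$ given $\chi_k>b$. Put
$$\kappa=(\log r)'=\frac1{k+r^2},\qquad g=\kappa\,r^ke^{-r^2/2}.$$

*Step 1: The terms from $W$ are small.* Define $\delta_1,\delta_2$ by
$$W'-mW=\delta_1g,\qquad W''-2mW'+m^2W=\delta_2g .$$
We claim that $|\delta_1|\le0.022$ and $\delta_2\le0.022$.

Write $W=\int_0^\infty e^{\psi}dx$, where $\psi=\log w_k(\rho)$ and $\rho=R+x\ge3.9$. Since $0<R'\le1/3.9$ and $R''=-2R'^3$,
$$\psi'=\log\rho-R'\Big(\rho-\frac{k-1}\rho\Big),\qquad 
\psi''\le\frac{2R'}\rho+2R'^3\Big(\rho-\frac{k-1}\rho\Big)\le0.02\rho^2 .$$
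Also $\log(0.28/\rho)\le\log b\le m\le\frac12\log(2+b^2)$, where the last bound follows by comparison with $\chi_2$. Hence
$$-0.28\rho\le\psi'-m\le2\log\rho+1.28\le1.03\rho .$$
Both $|\delta_1|$ and $\delta_2$ are therefore at most
$$\frac{1.1}g\int_R^\infty\rho^2w_k\le\frac{1.1}gR^{k-2}(R^2+2)e^{-R^2/2}\le1.25(k+r^2)(R/r)^ke^{-tr-t^2/2}.$$
The derivative of $k\log(R/r)-tr$ with respect to $r$ is $(2r+t)\log(1+t/r)-2t\ge0$. So the bound is largest at $k=2$, where $R/r=R^2/2$. There it is at most
$$0.7(t+0.46)^4e^{-1.78-t^2/2}<0.022 .$$

*Step 2: Every stationary point of $\Sigma$ with $r>b$ is a strict local maximum.* Let $Y$ be $\log(r/\chi_k)$ conditioned on $b<\chi_k<r$. Denote its mean by $y$, its variance by $v_S$ and its density at zero by $f_0=g/(\kappa S)$. Put $\mu=m-\log r$.

Define $\theta$ by $\sinh\theta=t/(2\sqrt k)$ and let $h=\tanh\theta$. Then
$$r=\sqrt k\,e^{-\theta},\qquad h=tr\kappa,\qquad \kappa=\frac{1+h}{2k}.$$
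Differentiation gives $g'/g=\log r+\eta$, where $\eta=h-\kappa(2-h)\le h-1/k$. It also gives
$$B\Sigma'=(1+\delta_1)g-S(\mu+y).\tag{S4}$$
At a stationary point we thus have $\mu+y=(1+\delta_1)\kappa f_0$, and
$$B\Sigma''=S\{v_S+(\mu+y)^2\}+g(\eta-2\mu+\delta_2)-v(S+W).$$

One-sided truncation of a log-concave density does not increase its variance (see Heckman and Honoré, 1990). Indeed, the density $I(u)$ at the $u$-quantile is concave and nonnegative. The quantile derivative after keeping the lower fraction $\pi$ is therefore $\pi/I(\pi u)\le1/I(u)$. Applied to $\log\chi_k$ given $\chi_k>b$, this yields $v_S\le v$. Consequently,
$$B\Sigma''/g\le K:=2y-(1-\delta_1)(\mu+y)+h-1/k+0.022 .$$
We show that $K<0$.

Suppose $k\le1$. Then $\ell=\log(r/b)\le\log(10/3)<1.21$. The density of $Y$ on $[0,\ell]$ decreases at logarithmic rate at least $tr$. Hence
$$y\le\frac\ell2,\qquad f_0\ge\frac{tr}{1-e^{-tr\ell}}\ge\frac1\ell+\frac{tr}2 .$$
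It follows that
$$K\le1.21-0.999\Big(\frac{1+h}{2.42}+\frac h2\Big)+h-0.978<0\qquad(0\le h\le1).$$

Suppose $1\le k\le2$, and put $u=1/k$. The digamma inequality $\Gamma'(x)/\Gamma(x)\ge\log x-1/(2x)-1/(12x^2)$, together with $m\ge E\log\chi_k$, gives
$$\mu\ge\theta-u/2-u^2/6 .$$
By (S2), $\theta\ge1.42+\frac12\log u$. The resulting lower bound for $\mu$ is concave in $u$, and its endpoint values show that $\mu\ge0.75$.

The density of $Y$ is log-concave, so its hazard rate is at least $f_0$ and $yf_0\le1$. Thus $y(y+0.75)\le1.022u$. This implies $y\le0.17+0.55u$, because the quadratic $(0.17+0.55u)(0.92+0.55u)-1.022u$ has negative discriminant. Substitution gives
$$K\le0.196+0.052u+0.163u^2-(0.978\,\theta-\tanh\theta).$$
The last bracket increases with $\theta$ on the relevant range, so we may take $t=3.9$. Its derivative in $x=\sinh^2\theta=3.8025u$ is
$$\frac{0.978-(1+x)^{-1}}{2\sqrt{x(1+x)}},$$
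which decreases for $x\ge1.9$. The bound on $K$ is therefore convex in $u$. It is below $-0.02$ at $u=1/2$ and below $-0.08$ at $u=1$. This completes Step 2.

*Step 3: Choice of $b$ and $c$.* At $k=1$, (S4) reads
$$B\Sigma'(1)=(1+\delta_1)\frac{ae^{-a^2/2}}{1+a^2}-\int_b^a(m-\log\rho)e^{-\rho^2/2}\,d\rho .$$
This is continuous in $b$ and positive at $b=a$. At $b=0.3a$, the integral is at least $0.7ae^{-a^2/2}(\mu+0.484)$. The expression is then negative provided that
$$(1+a^2)(\mu+0.484)>1.46 .$$
If $a\le0.19$, this follows from $m\ge E\log\chi_1>-0.636$. If $a>0.19$, it follows from (S2) and
$$m\ge E(\log\chi_1\mid\chi_1>0.057)>-0.485 .$$
The last value is obtained from $E\log\chi_1=-0.63518\ldots$ and $1-\rho^2/2\le e^{-\rho^2/2}\le1$.

Choose $b\in(0.3a,a)$ with $\Sigma'(1)=0$, and set $c=\Sigma(1)$. By Step 2, $\Sigma$ has no other stationary point on the interval $\{k\le2:r_k>b\}$, and $\Sigma\le c$ there. This proves (i) when $r_k\ge b$, including equality at $k=1$.

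*Step 4: $c\ge2a^2$.* At $k=1$, we have $S(\mu+y)\ge0.978g$ and $y\le0.605$. Since $\int_b^a\{\log(\rho/a)+y\}w_1=0$,
$$\begin{aligned}
\sqrt{2/\pi}\,B(\mu+y)&=E\big[\{\log(\chi_1/a)+y\}I(\chi_1>a)\big]\\
&\le\log(1/a)-0.635+0.8a+0.605(1-0.79a)\\
&\le\log(1/a)+0.05 .
\end{aligned}$$
Also $0.978\sqrt{2/\pi}\,g\ge0.716a$ and $a\{\log(1/a)+0.05\}\le0.356$. Hence
$$c\ge\frac SB\ge\frac{0.716\,a}{\log(1/a)+0.05}\ge2a^2 .$$

*Step 5: The remaining values of $k$.* If $r_k<b$, the monotone likelihood ratio of the chi family gives
$$P(\chi_k>R_k\mid\chi_k>r_k)\le P(\chi_2>t\mid\chi_2>a)=e^{(a^2-t^2)/2}\le2a^2 .$$
This completes (i).

By (S3), $\varphi_r(s)$ decreases in $r$ for $s<0$ and increases in $r$ for $s>0$. Thus $P(\chi_k<r_k)$ decreases in $k$. Since $r_2\ge1.8a$ and $r_2=2a/\{1+a(r_2-a)\}$, for $k\ge2$ we get
$$P(\chi_k<r_k)\le\frac{r_2^2}2\le\frac{2a^2}{1+1.6a^2}\le2a^2-a^4 .$$
The density of $R_k\log(\chi_k/R_k)$ is proportional to $\exp\{-ts-2\int_0^s(s-u)e^{2u/R_k}du\}$. This is at most $e^{-ts-s^2}$ for $s>0$ and at least that for $s<0$. Therefore
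$$P(\chi_k>R_k)\le\Phi(-t/\sqrt2)\le\frac{e^{-t^2/4}}{t\sqrt\pi}\le(t+\tfrac14)^{-4}\le a^4 .$$
Adding the two tails and using Step 4 proves (ii). ∎

### The Inequality on a Gradient Curve

**Proposition S.2.** *Let $t\ge3.9$ and $\lambda_1=1\ge|\lambda_j|$ for $j\le d$. Put $\xi_j=Z_j|Z_1|^{-\lambda_j}$. With $b,c$ from Proposition S.1, almost surely*
$$P(\mathcal A\mid\xi)\ge(1-c)\,P(|Z_1|>b\mid\xi).$$

**Proof.** *Step 1: The conditional law.* Put $\tau=\log|Z_1|$, so that $Z_j=\xi_je^{\lambda_j\tau}$. By a change of variables, the density of $\tau$ given $\xi$ is proportional to
$$\exp\Big(\tau\sum_j\lambda_j-\frac12\sum_j\xi_j^2e^{2\lambda_j\tau}\Big).$$
Its logarithmic derivative is $-L$. Along the curve,
$$\frac{dL}{d\tau}=2Q,\qquad \frac{dQ}{dL}=\frac12\frac{d\log Q}{d\tau}=\frac{\sum_j\lambda_j^3Z_j^2}{Q}\in[-1,1].\tag{S5}$$
Since $\log Q$ is convex in $\tau$, $Q$ is a convex, 1-Lipschitz function of $L$.

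The increasing function $L$ has a zero, because the density is integrable. At either end of the curve, either $|L|\to\infty$, or $L$ has a finite nonzero limit and $Q\to0$. In both cases $L^2/Q\to\infty$. Hence the zero of $L$ lies in a compact interval with $L^2<t^2Q$ in its interior and equality at its endpoints. Call this interval the *core*. It is contained in $\mathcal A$.

Let $\tau_0$ be an endpoint of the core with the smaller value of $Q$, and let $\nu=Q(\tau_0)^{1/2}$. Set
$$s=\pm\nu(\tau-\tau_0),\qquad f=\pm L/\nu,\qquad q(f)=Q/\nu^2,$$
with the plus sign if $\tau_0$ is the left endpoint and the minus sign otherwise. The core becomes $[0,s_1]$. Let $\varphi$ be the density of $s$, scaled so that $\varphi(0)=1$. Then
$$\varphi'=-f\varphi,\qquad f'=2q(f),\qquad f(0)=-t,\qquad q(-t)=1 .$$
The function $q$ is convex with $|q'|\le1/\nu$, and $\mathcal A=\{f^2\le t^2q(f)\}$. Below, the *mass* of a set is the integral of $\varphi$ over it.

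*Step 2: Comparison with the chord.* The chord of $q$ over the core is
$$\bar q(f)=1+(f+t)/r\qquad\text{for some }r\in[\nu,\infty].$$
Put $k=r^2+tr$, $R=r+t$ and $\rho=re^{s/r}$. The function $\bar f=-(\log\varphi_r)'$ solves $\bar f'=2\bar q(\bar f)$ with $\bar f(0)=-t$. Since $f(s_1)^2=t^2\bar q(f(s_1))$, it reaches the value $f(s_1)$ at the point $\bar s_1$ where $\rho=R$. For $r=\infty$, this point is $\bar s_1=t$.

For any shift $s_0$,
$$\frac d{ds}\Big[e^{-2s/r}\{f(s)-\bar f(s-s_0)\}\Big]=2e^{-2s/r}(q-\bar q)(f(s)).$$
By convexity, the right side is nonpositive on the core and nonnegative outside it.

Taking $s_0=0$ gives $f\le\bar f$ on $(-\infty,s_1]$. Therefore
$$s_1\ge\bar s_1,\qquad \varphi\le\varphi_r\ \text{ on }(-\infty,0],\qquad \varphi\ge\varphi_r\ \text{ on }[0,s_1].\tag{S6}$$
Taking $s_0=s_1-\bar s_1$ gives $f(s)\ge\bar f(s-s_0)$ for $s\ge0$. So $\varphi(s)/\varphi_r(s-s_0)$ is nonincreasing on $[0,\infty)$.

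Let $A_-,A_0,A_+$ be the masses of $(-\infty,0)$, $[0,s_1]$ and $(s_1,\infty)$. Define $\bar A_-,\bar A_0,\bar A_+$ in the same way from $\varphi_r$ and $\bar s_1$. The two comparisons give
$$A_-\le\bar A_-,\qquad A_0\ge\bar A_0,\qquad A_+/A_0\le\bar A_+/\bar A_0.\tag{S7}$$
There are now three cases.

*Case 1: $k\ge2$.* By (S7) and Proposition S.1(ii), the core has conditional probability at least $1-c$. This includes $r=\infty$, by dominated convergence in (S3).

*Case 2: $k<2$ and $\tau_0$ is the left endpoint.* For $s\le0$,
$$|Z_1|\le\nu e^{s/\nu}\le re^{s/r}=\rho .$$
By (S6), the mass of $\{s<0,\ |Z_1|>b\}$ is at most the $\varphi_r$-mass of $\{b<\rho<r\}$. Together with (S7) and Proposition S.1(i), this gives
$$\frac{\text{mass of }\{|Z_1|>b\}}{A_0}\le\frac{P\{\chi_k>\min(b,r)\}}{P(r\le\chi_k\le R)}\le\frac1{1-c}.$$

*Case 3: $k<2$ and $\tau_0$ is the right endpoint.* At $\tau_0$, the derivative of $L^2-t^2Q$ with respect to $L$ is nonnegative. So $dQ/dL\le2\nu/t$ there. By (S5), $dQ/dL\ge2Z_1^2/Q-1$. Since $\nu\le r\le0.46$,
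$$|Z_1(\tau_0)|\le\nu(1/2+\nu/t)^{1/2}\le0.79\nu .$$
Consequently,
$$|Z_1|\le0.79\,re^{-s/r}=0.79\,r^2/\rho\qquad(s\ge0).\tag{S8}$$
In particular, $|Z_1|\le0.79(2a)^2/t<b$ for $s\ge s_1$.

Let $N$ be the mass of $\mathcal N=\{|Z_1|>b\}\setminus\mathcal A$. By the preceding bound, $\mathcal N\subset\{s<0\}$. Let $A_b$ be the mass of the part of the core where $|Z_1|\le b$. The mass of $\{|Z_1|>b\}$ exceeds that of $\mathcal A$ by at most $N-A_b$. As $\mathcal A$ has mass at least $\bar A_0$, it suffices to prove
$$N-A_b\le\frac c{1-c}\,\bar A_0.\tag{S9}$$

*Case 3a: $1\le k<2$.* By (S2) and (S8), $|Z_1|\le b$ whenever $\rho\ge0.636k^2$. The interval $[0.636k^2,\,3.2]$ lies in $[r,R]$, and
$$\int_{0.636k^2}^{3.2}w_k\ \ge\ 3.2^{k-2}\big(e^{-0.2023k^4}-e^{-5.12}\big)\ \ge\ \frac{0.2415^k}k\ \ge\ \int_0^bw_k .$$
For the middle inequality, the logarithm of the ratio of the two sides is concave in $k$, so it is enough to check the endpoints. These give $0.253>0.2415$ at $k=1$ and $0.033>0.0292$ at $k=2$.

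By (S6), $A_b$ is therefore at least the $\varphi_r$-mass of $\{\rho<b\}$, while $N\le\bar A_-$. Thus $N-A_b$ is at most the $\varphi_r$-mass of $\{b<\rho<r\}$. Proposition S.1(i) now gives (S9).

*Case 3b: $k<1$.* We show that $N\le A_b$. Measure both masses in the variable $\sigma=s/r$, and put $x=tr<1$.

As $\sigma$ decreases from zero, $\log\varphi$ decreases at rate $r|f|\ge\max(x,|L|)$. In particular, $N\le1/x$. Meanwhile $\log|Z_1|$ increases at rate $r/\nu\ge1$, and $|L|>t|Z_1|$ on $\mathcal N$. After a length $u$ of $\mathcal N$ has been traversed, we therefore have
$$|Z_1|\ge be^u,\qquad\varphi\le\exp\{-tb(e^u-1)\}.$$
Hence
$$N\le\int_0^\infty e^{-tb(e^u-1)}du=\int_0^\infty\frac{e^{-v}}{v+tb}\,dv\le\log\Big(1+\frac1{tb}\Big)\le1.52 .$$
Here we used formula 5.1.20 of Abramowitz and Stegun (1964) and $tb\ge0.3(1-a^2)\ge0.2825$.

On the other hand,
$$\log\varphi_r=x\sigma-r^2\{(e^{2\sigma}-1)/2-\sigma\}$$
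is concave and vanishes at $\sigma=0$. At $e^\sigma=8.6$, it is at least $r^2(2.15\,t/r-34.33)$, which is positive by (S2). Since $8.6r<R$, the interval $0\le\sigma\le\log8.6$ lies in the core, and $\varphi\ge1$ on it by (S6). By (S8), $|Z_1|\le b$ there as soon as $e^\sigma\ge2.8x$. Therefore
$$A_b\ge\log\frac{8.6}{\max(1,\,2.8x)}.$$
For $x\le0.66$, this exceeds $1.52$. For $0.66\le x<1$, it exceeds $1/x$, because
$$\log x+1/x\le1.10<\log(8.6/2.8).$$
Thus $A_b\ge\min(1.52,\,1/x)\ge N$, which proves (S9). ∎
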